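# How Hard Is Nonlinear Deletion Ordering? From Stable Updates to an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

An unlearning policy that serves $k$ deletion requests one at a time can reach $k!$ different models. Existing efficient guarantees for choosing among them require special structure, such as affine responses or a contraction strong enough that only the last few requests matter. We show that Lipschitz stability is enough. For every policy with Euclidean-Lipschitz steps, we compute in polynomial time a list of orders that reaches every attainable model to within an $\varepsilon$ fraction of the policy's total sensitivity. The exponent is $O(\varepsilon^{-4})$, independent of the dimension and the contraction factor. The updates may be nonlinear, nonsmooth or expansive, and the list is built without a retraining reference. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, such a scheme exists for $\ell_q$-stable policies exactly when $1<q<\infty$. For smooth updates with contraction $1-\eta$ and long queues, matching upper and lower bounds determine the cost up to polynomial factors: it is $(k\eta)^{\Theta(\nu)}$, where $\nu=\eta^{-1}\log(1+\eta/\varepsilon^2)$. Finally, access to the updates is essential. From the terminal values of complete orders alone, the same task can require $2^{\Omega(k)}$ executions.

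## 1 Introduction

Approximate unlearning removes training data by updating a trained model. When several requests are waiting and each triggers its own update, the final model depends on which goes first (Zhao et al., 2024). The operator then faces an optimization problem over permutations, with an objective defined by composing nonlinear maps.

Wang et al. (2026) asked when this problem is tractable. They gave two sufficient structures: the objective may be close to a linear assignment, or it may depend mostly on a short suffix. Their assignment bounds start from a shared affine response. Their bound for general nonlinear updates with contraction $1-\eta$ needs a suffix of length about $\eta^{-1}\log(1/\varepsilon)$, and hence a search over $k^{\eta^{-1}\log(1/\varepsilon)}$ candidates. Small learning rates make $\eta$ tiny; for their softmax heads, the median analytic contraction factors exceed $0.9998$. Suffix search then amounts to trying every order.

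We show that ordering is approximately tractable without either structure, for two reasons. First, a stable trajectory is determined up to small error by a constant number of its updates, sampled at random and amplified. All trajectories can therefore be guessed. Second, finding an order that follows a *given* trajectory has hidden convexity. Whenever a fractional order misses the trajectory, stability supplies request–position costs that point toward an order that follows it.

**Contributions.** **(i)** We prove that every stable policy induces an objective with bounded interaction order and admits a dimension-free approximation scheme. **(ii)** We determine the $\ell_q$ norms in which stability has this consequence. **(iii)** We find the optimal exponent for smooth contractive updates, and show that terminal values alone cannot support any such guarantee.

## 2 Related Work

Wang et al. (2026) introduced the formulation we use. Under shared affine updates they improve the suffix error from $O(\rho^L)$ to $O(\rho^{2L})$ by conditioning, and they prove exact optimization NP-hard. Kelbel et al. (2026) certify training orders for nonlinear networks. Their nonlinear certificates use graphs with at least $2^k$ vertices, and their small-step expansions hold for fixed $k$. Gradient balancing chooses orders that accelerate convergence (Lu et al., 2022), without competing against the best order. Composition ordering has been studied for scalar piecewise linear functions and for small matrices (Kawase et al., 2018; Kubo et al., 2024). We know of no earlier approximation scheme for ordering general nonlinear maps in unbounded dimension.

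Our tools have classical sources. Sampling with amplification is Maurey's method (Pisier, 1981). Barman (2015) combined it with enumeration, and random batch methods apply it to dynamics (Jin et al., 2020; Álvarez-López and Hernández, 2025). The tracking inequality is a discrete relative of the extremal shift of Krasovskii and Subbotin (1988), and we exploit it with online gradient ascent (Zinkevich, 2003). The lower bounds hide a local perturbation, in the manner of Nemirovski and Yudin (1983).

Arora et al. (2002) used sampling and rounding to obtain quasi-polynomial schemes for dense polynomial assignment problems. Our rounding combines bitwise matrix rounding (Doerr et al., 2006) with the cutting of alternating paths (Arora et al., 2002; Chekuri et al., 2011). We analyze it through a nonsmooth nonlinear recursion. For smooth updates we instead sample times and sort, as in Schulz and Skutella (2002).

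## 3 Deletion Ordering under Stable Updates

There are $k\ge2$ requests, and $\pi_p$ is the request at position $p$. Starting from $w_0\in\mathbb R^d$, the policy performs $K$ steps

$$
w_t=T_t(w_{t-1};\pi),\qquad T_t(w;\pi)=\sum_{p=1}^k g_{t,p}(\pi_p,w),
\tag{1}
$$

and returns $w_\pi=w_K$.

This form covers arbitrary request maps $w_\pi=U_{\pi_k}\circ\cdots\circ U_{\pi_1}(w_0)$: take $K=k$, $g_{t,t}(i,\cdot)=U_i$, and all other terms zero. It also covers history-dependent gradient steps. For requests of equal size, the current retained loss is a fixed term plus a sum over the positions not yet served. Full-batch retained-gradient and NegGrad+ steps (Kurmanji et al., 2023) therefore have form (1).

**Stability.** The policy is *stable* if there are known $\rho_t>0$ and $B_{t,p}\ge0$ such that

- $T_t(\cdot;\pi)$ is $\rho_t$-Lipschitz for every word $\pi\in[k]^k$, and
- $\|g_{t,p}(i,w)-g_{t,p}(i',w)\|\le B_{t,p}$ for all $i,i',w$.

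Norms are Euclidean unless stated otherwise, and $\rho_t\ge1$ is allowed. Bounds on an invariant closed convex set containing $w_0$ suffice, since each map can be preceded by projection onto that set. Define the *influence* of position $p$ and the *total sensitivity* by

$$
a_p=\sum_t B_{t,p}\prod_{s>t}\rho_s,\qquad A=\sum_p a_p .
$$

Any two terminal states are within $A$ of each other. For $\rho$-contractions that differ by at most $B$, we have $A\le B/(1-\rho)$, the scale in the bounds of Wang et al. For $k$ gradient steps of size $h$ on nonconvex $\Lambda$-smooth losses with gradients bounded by $G$, we have $A\le2Gkh\,e^{kh\Lambda}$.

**Terminal objective.** Let $J(\pi)=j(w_\pi)$, where $j$ is $L_j$-Lipschitz. Squared distance to a retraining reference qualifies after projection onto a ball containing the terminal states. The *regret* of $\pi$ is $J(\pi)-\min_{S_k}J$.

A *$\delta$-shortlist* is a set of orders that contains, for every $\pi\in S_k$, some $\widehat\pi$ with $\|w_{\widehat\pi}-w_\pi\|\le\delta$. Its best member has regret at most $L_j\delta$, for every $j$ simultaneously. Running times count real arithmetic operations and evaluations of the given maps.

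**Normalization and relaxation.** If $A=0$, all orders agree. Otherwise multiply the state at time $t$ by $A^{-1}\prod_{s>t}\rho_s$. This makes every step nonexpansive and gives $A=1$. We use this normalization in the arguments for general stable policies, and write $B_t=\sum_pB_{t,p}$, so that $\sum_tB_t=1$.

Call $X\in\mathbb R_{\ge0}^{k\times k}$ *relaxed* if its column sums are at most one. Put $\bar g_{t,p}(i,w)=g_{t,p}(i,w)-g_{t,p}(1,w)$ and

$$
T_t(w;X)=T_t\bigl(w;(1,\dots,1)\bigr)+\sum_{i,p}X_{ip}\,\bar g_{t,p}(i,w).
$$

This is an average of the maps $T_t(\cdot;\pi)$ over words, so it is nonexpansive. Let $u_t(X)$ be its trajectory from $w_0$. Permutation matrices give the executed trajectories. With $\|Z\|_a=\sum_{i,p}a_p|Z_{ip}|$, relaxed matrices $X,Y$ satisfy

$$
\|T_t(w;X)-T_t(w;Y)\|\le B_t,\qquad
\|u_t(X)-u_t(Y)\|\le\min\{1,\|X-Y\|_a\}.
\tag{2}
$$

## 4 Stability and Ordering Complexity

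### 4.1 Stability bounds the order of interactions

Assignment costs read one position at a time, and a suffix model reads one fixed set of positions. Stability yields a common generalization, obtained by reading a few random positions.

Fix $n\ge1$ and set $\theta_{t,p}=\min\{1,nB_{t,p}\}$. Independently, let $\xi_{t,p}=1/\theta_{t,p}$ with probability $\theta_{t,p}$, and let it be zero otherwise. The *sketch* of $\pi$ is the path with $v_0=w_0$ and

$$
v_t=T_t\bigl(v_{t-1};(1,\dots,1)\bigr)+\sum_p\xi_{t,p}\,\bar g_{t,p}(\pi_p,v_{t-1}).
\tag{3}
$$

It reads at most $n$ entries of $\pi$ on average. Its mean squared distance from $w_t$ is at most $1/n$.

**Theorem 1 (Bounded interaction order).** *For every stable policy and $0<\varepsilon\le1$, there is a function*

$$
f(\pi)=\sum_{P\subseteq[k],\ |P|\le6/\varepsilon^2}f_P(\pi|_P)
\qquad\text{with}\qquad
\max_{\pi\in S_k}|J(\pi)-f(\pi)|\le\varepsilon L_jA .
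$$

*All the tables $f_P$ can be computed from $(Kk)^{O(\varepsilon^{-2})}$ evaluations.*

The guarantee is uniform over $S_k$, so a minimizer of $f$ has regret at most $2\varepsilon L_jA$. The theorem does not say how to find that minimizer efficiently. The proof is in Appendix A.1.

### 4.2 Tracking yields an approximation scheme

The map $X\mapsto u_K(X)$ is nonlinear and need not be differentiable. It nevertheless obeys an inequality with no remainder term.

**Proposition 2 (Tracking inequality).** *Let $X,Y$ be relaxed. Set $e_t=u_t(Y)-u_t(X)$ and $D_t=T_t(u_{t-1}(X);Y)-T_t(u_{t-1}(X);X)$. Then*

$$
\|e_K\|^2\le2\sum_t\langle D_t,e_t\rangle .
\tag{4}
$$

*Proof.* We have $e_t-D_t=T_t(u_{t-1}(Y);Y)-T_t(u_{t-1}(X);Y)$. Nonexpansiveness gives $\|e_{t-1}\|^2\ge\|e_t-D_t\|^2\ge\|e_t\|^2-2\langle D_t,e_t\rangle$. Sum over $t$. ∎

For fixed $X$, each $D_t$ is linear in $Y-X$. Suppose a sketch tells us the *trajectory* of an unknown order $Y$. Then (4) provides a linear assignment objective on which $Y$ beats $X$, unless the two already end close together. Following these objectives finds a suitable fractional order. The same inequality controls the error of rounding it.

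**Theorem 3 (Approximation scheme).** *For every stable policy and $0<\varepsilon\le1$, a randomized algorithm computes an $\varepsilon A$-shortlist, with probability at least $0.99$, in time $(Kk)^{O(\varepsilon^{-4})}d$. The constant in the exponent is absolute. Evaluating $J$ on the shortlist gives regret at most $\varepsilon L_jA$.*

For a family of contractions, the exponent stays bounded as $\rho\to1$. The algorithm never evaluates $j$ while building the list. One list therefore serves every reference model and every Lipschitz trade-off between utility and forgetting. The proof is in Appendices A.2 and A.3.

### 4.3 The norm determines tractability

Stability does not help in every geometry. In $\ell_1$ or $\ell_\infty$, a nonexpansive map can read a small record left by its predecessor and add it to a running total. This encodes a traveling salesman problem.

**Theorem 4 (Norm dichotomy).** *Measure stability, distances and $L_j$ in $\ell_q$.*

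*(a) For fixed $1<q<\infty$, Theorem 3 holds with time $(Kk)^{\operatorname{poly}(1/\varepsilon)}d$.*

*(b) For $q\in\{1,\infty\}$, there is $\varepsilon_0>0$ such that finding an order with regret at most $\varepsilon_0L_jA$ is NP-hard. This holds for explicit, piecewise linear, nonexpansive request maps.*

The proof is in Appendix A.4.

### 4.4 Smooth updates have a sharp exponent

Let $0<\eta\le1/4$ and $\kappa\ge1$. Call request maps $U_1,\dots,U_k$ *$(\eta,\kappa)$-smooth* if

$$
\operatorname{Lip}(U_i)\le1-\eta,\qquad
\operatorname{Lip}(U_i-I)\le\kappa\eta,\qquad
\|U_i(w_0)-w_0\|\le\eta .
$$

The last condition fixes the unit of length: all trajectories stay in the unit ball around $w_0$. After rescaling, gradient steps of size $h\le1/\Lambda$ on $\mu$-strongly convex, $\Lambda$-smooth losses are an example, with $\eta=h\mu$ and $\kappa=\Lambda/\mu$. Define

$$
\tau=k\eta,\qquad
\nu=\frac1\eta\log\Bigl(1+\frac{\eta}{\varepsilon^2}\Bigr).
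$$

Thus $\tau$ is the length of the queue in units of the memory length $1/\eta$.

**Theorem 5 (Sharp exponent).** *(a) For $(\eta,\kappa)$-smooth maps and $0<\varepsilon\le1/2$, an $\varepsilon$-shortlist can be computed, with probability at least $0.99$, in time*

$$
(2+\tau/\varepsilon^2)^{O_\kappa(\nu)}\operatorname{poly}(k,d).
$$

*(b) There are absolute constants $c,\varepsilon_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$ and $\tau\ge1/\varepsilon$, any randomized algorithm that attains regret at most $\varepsilon$ with probability at least $1/2$ needs $\tau^{c\nu}$ queries in the worst case. The hard instances are $(\eta,3)$-smooth gradient steps on strongly convex losses in dimension at most $k$. Their objective is the known function $j(w)=(w^{(d)}-1)^2$, where $w^{(d)}$ is the last coordinate. A query may return the values and gradients of all losses at any point.*

For $\tau\ge1/\varepsilon$ the bounds match: the complexity is $\tau^{\Theta(\nu)}$, up to the polynomial factor. There are three notable regimes.

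| Regime | Complexity | Consequence |
|---|---|---|
| $\eta\ge\varepsilon$, $\tau\ge1/\varepsilon$ | $\tau^{\Theta(\eta^{-1}\log(1/\varepsilon))}$ | Suffix depth gives the right order of exponent. |
| $\eta\le\varepsilon^2$, $\tau\ge1/\varepsilon$ | $\tau^{\Theta(\varepsilon^{-2})}$ | Longer memory no longer raises the exponent. |
| $\tau=O(1)$ | $2^{O(\varepsilon^{-2}\log(1/\varepsilon))}\operatorname{poly}(k,d)$ | The degree in $k$ is independent of $\varepsilon$. |

Taking $\eta=\varepsilon^2$ and $k\ge\varepsilon^{-4}$ also shows that the evaluation exponent in Theorem 1 is optimal up to a constant. The proofs are in Appendices A.5 and A.6.

### 4.5 Terminal values do not identify the structure

Our algorithms evaluate updates at states of their own choosing. An alternative is to execute complete orders and fit a surrogate to the resulting values of $J$. In the worst case, this is exponentially weaker.

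**Proposition 6 (Terminal-value queries).** *For $k\ge24$, there is a family of $(6/k,3)$-smooth gradient policies in dimension two, with the objective of Theorem 5(b), that has the following property. Any randomized algorithm that observes only values $J(\pi)$ needs $2^{\Omega(k)}$ executions to attain regret below $1/800$ with probability at least $1/2$.*

Theorem 5(a) solves these instances in polynomial time. Theorem 1 gives them accurate surrogates of constant order, but terminal values cannot reveal those surrogates efficiently. The proof is in Appendix A.6.

## 5 Discussion and Conclusion

Position additivity and short memory make deletion ordering cheap, but approximate tractability needs neither. Euclidean stability already limits the order of interactions and turns the tracking of a trajectory into a sequence of assignment-type problems. For smooth contractions, the remaining cost is governed by the single exponent $\nu$.

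The lower bounds show where more information is needed. A guarantee cheaper than Theorem 5 must use more than smoothness and strong convexity. A guarantee based on fitting complete executions must assume more than stability.

## A Proofs and theoretical details

Appendices A.1–A.3 and the first part of A.4 use the normalization of Section 3.

### A.1 Sketches and interaction order

**Sketch error.** Given the past, the mean of $v_t$ in (3) is $T_t(v_{t-1};\pi)$. The term indexed by $p$ has variance zero if $\theta_{t,p}\in\{0,1\}$. Otherwise its variance is at most $B_{t,p}^2/\theta_{t,p}=B_{t,p}/n$. Independence and nonexpansiveness give

$$
\mathbb E\|v_t-w_t\|^2\le\mathbb E\|v_{t-1}-w_{t-1}\|^2+\frac{B_t}n,
\qquad\text{so}\qquad
\mathbb E\|v_t-w_t\|^2\le\frac1n .
\tag{5}
$$

The set $S=\{(t,p):\xi_{t,p}\ne0\}$ has $\mathbb E|S|\le n$, and its law does not depend on $\pi$. A sketch is determined by the triples $(t,p,\pi_p)$ with $(t,p)\in S$. Over all orders, there are therefore at most $(Kk^2+1)^s$ sketches with $|S|\le s$.

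**Proof of Theorem 1.** Take $n=\lceil2/\varepsilon^2\rceil$ and define

$$
f(\pi)=\mathbb E\bigl[j(v_K)\bigm||S|\le2n\bigr].
$$

Each value of $S$ contributes a function of at most $2n\le6/\varepsilon^2$ positions. The conditioning event has probability at least $1/2$. By (5), the conditional mean of $\|v_K-w_K\|$ is at most $\sqrt{2/n}\le\varepsilon$. Enumerating the sketches computes all the tables. ∎

### A.2 Rounding a fractional order

**Lemma 7 (Independent signs).** *Suppose $Y=X+\sum_c\sigma_cZ_c$ is relaxed for every choice of signs $\sigma_c$. For independent uniform signs,*

$$
\mathbb E\|u_K(Y)-u_K(X)\|^2\le2\sum_c\|Z_c\|_a^2 .
$$

*Proof.* In Proposition 2, $D_t=\sum_c\sigma_cD_{t,c}$, where the $D_{t,c}$ are deterministic and $\sum_t\|D_{t,c}\|\le\|Z_c\|_a$. By (2), flipping $\sigma_c$ changes $e_t$ by at most $2\|Z_c\|_a$. Hence $\|\mathbb E\,\sigma_ce_t\|\le\|Z_c\|_a$. Take expectations in (4). ∎

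**Lemma 8 (Rounding).** *Let $0<\alpha\le1$. Let $X$ be doubly stochastic, with integral entries in every column $p$ for which $a_p>\alpha$. In time $\operatorname{poly}(k,1/\alpha)$, one can sample an order $\widehat\pi$ with*

$$
\mathbb E\|w_{\widehat\pi}-u_K(X)\|\le22\,\alpha^{1/3}.
$$

*Proof.* Choose the least $R$ with $k2^{-R}\le\alpha^{1/3}/4$, and round all entries down to multiples of $2^{-R}$. This removes weight at most $k2^{-R}$, where weight means $\|\cdot\|_a$.

We then run rounds $r=R,\dots,1$. Before round $r$, the entries are nonnegative multiples of $2^{-r}$, and all row and column sums are at most one. Put $x_r=(\alpha2^{-r})^{1/3}$ and $\ell=\lceil1/x_r\rceil\le2/x_r$.

*Forming trails.* Regard the entries that are odd multiples of $2^{-r}$ as edges of a bipartite graph between rows and columns. Integral entries are never edges. Give edge $(i,p)$ the weight $a_p2^{-r}\le x_r^3$. The total edge weight is at most one, because column sums are at most one.

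At each vertex, pair the incident edges, leaving one unpaired if the degree is odd. Following the pairings partitions the edges into open and closed trails. Closed trails have even length.

*Cutting.* Split each trail into consecutive groups of $\ell$ edges and a shorter remainder. In each full group, mark a lightest edge and decrease its entry by $2^{-r}$. This removes weight at most $1/\ell\le x_r$. The unmarked edges form segments with fewer than $3\ell$ edges each. A closed trail without marks counts as one segment.

*Signing.* For each segment $c$, let $Z_c$ alternate between $2^{-r}$ and $-2^{-r}$ along it. Add $\sum_c\sigma_cZ_c$ with independent uniform signs. All entries are now nonnegative multiples of $2^{-(r-1)}$.

Over the whole round, each pair of edges at a vertex has net change at most zero. A vertex with an unpaired edge had a sum that was an odd multiple of $2^{-r}$, so it had slack at least $2^{-r}$. All sums therefore remain at most one.

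We have $\|Z_c\|_a\le3\ell x_r^3\le6x_r^2$ and $\sum_c\|Z_c\|_a\le1$. By (2) and Lemma 7, the round moves the terminal state by at most $(1+\sqrt{12})x_r$ in expectation.

*Completion.* After the last round we have a partial matching, which we complete arbitrarily. The signed changes have mean zero, so the expected weight added equals the expected weight removed. This is at most $k2^{-R}+\sum_rx_r$. Since $\sum_rx_r\le3.85\,\alpha^{1/3}$, the total expected movement is at most

$$
2k2^{-R}+(2+\sqrt{12})\sum_rx_r\le22\,\alpha^{1/3}.\qquad∎
$$

### A.3 The approximation scheme

**Algorithm.** Set

$$
\alpha=(\varepsilon/88)^3,\qquad n=\lceil(48/\varepsilon^2)^2\rceil,\qquad M=\lceil(32k/\varepsilon^2)^2\rceil .
$$

Call a position *heavy* if $a_p>\alpha$. There are fewer than $1/\alpha$ heavy positions. For every assignment of distinct requests to these positions, and every sketch $v$ with $|S|\le3n$, do the following.

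1. Let $\mathcal F$ be the set of doubly stochastic matrices that agree with the heavy assignment. Let $X^1$ be its barycenter.
2. For $s=1,\dots,M$, let $X^{s+1}$ be the Euclidean projection of $X^s+C(X^s)/(2\sqrt M)$ onto $\mathcal F$, where
$$
C(X)_{ip}=\sum_t\bigl\langle\bar g_{t,p}(i,u_{t-1}(X)),\ v_t-u_t(X)\bigr\rangle .
$$
3. Round each $X^s$ independently $\lceil\log_2(100\,k!)\rceil$ times using Lemma 8. Add the resulting orders to the list.

Each projection is a minimum-cost flow problem with separable convex quadratic costs. Such problems can be solved in strongly polynomial time (Végh, 2016). There are $(Kk)^{O(\varepsilon^{-4})}$ guesses, which gives the stated running time.

**Proof of Theorem 3.** Fix an order $\pi$, with matrix $Y$ and trajectory $w_t$. By (5) and Markov's inequality, some sketch of $\pi$ satisfies both

$$
|S|\le3n\qquad\text{and}\qquad\sum_tB_t\|v_t-w_t\|\le3/\sqrt n .
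$$

Consider the run that uses this sketch and the heavy assignment of $\pi$. Then $Y\in\mathcal F$. For any $X\in\mathcal F$, Proposition 2 and $\|D_t\|\le B_t$ give

$$
\langle C(X),Y-X\rangle=\sum_t\langle D_t,v_t-u_t(X)\rangle
\ge\tfrac12\|w_\pi-u_K(X)\|^2-3/\sqrt n .
\tag{6}
$$

By (2),

$$
\sum_p\max_i|C(X)_{ip}|\le\sum_tB_t\bigl(\|v_t-w_t\|+1\bigr)\le2,
$$

so $\|C(X)\|_F^2\le4k$. Also $\|X^1-Y\|_F^2\le k$. Projection does not increase the distance to $Y$, so

$$
\|X^{s+1}-Y\|_F^2\le\|X^s-Y\|_F^2-\frac{\langle C(X^s),Y-X^s\rangle}{\sqrt M}+\frac kM .
$$

Summing over $s$ shows that some $s\le M$ has $\langle C(X^s),Y-X^s\rangle\le2k/\sqrt M$. For this iterate, (6) gives $\frac12\|w_\pi-u_K(X^s)\|^2\le\varepsilon^2/8$. Thus $\|w_\pi-u_K(X^s)\|\le\varepsilon/2$.

By Lemma 8, each rounding of $X^s$ ends within $\varepsilon/2$ of $u_K(X^s)$ with probability at least $1/2$. The list therefore misses $\pi$ with probability at most $1/(100\,k!)$. A union bound over $\pi$ finishes the proof. ∎

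### A.4 Other norms

**Proof of Theorem 4(a).** Let $s=\min\{q,2\}$ and $\psi(x)=\|x\|_q^s$. This function is convex. With $q'$ the dual exponent, it satisfies

$$
\|\nabla\psi(x)-\nabla\psi(y)\|_{q'}\le c_q\|x-y\|_q^{s-1}.
\tag{7}
$$

For $q\le2$, this follows coordinatewise from the Hölder continuity of $x\mapsto\operatorname{sgn}(x)|x|^{q-1}$. For $q\ge2$, Hölder's inequality bounds the Hessian of $\psi$ in direction $y$ by $2(q-1)\|y\|_q^2$. The Euclidean norm entered the previous proof in three places.

*Sketch.* By (7), $\mathbb E\psi(x+\zeta)\le\psi(x)+c_q\mathbb E\|\zeta\|_q^s$ whenever $\mathbb E\zeta=0$. Add the centered terms of (3) one at a time, using $\mathbb E|\xi_{t,p}-1|^s\le2\theta_{t,p}^{1-s}$ when $0<\theta_{t,p}<1$. This gives $\mathbb E\psi(v_t-w_t)\le2c_qn^{1-s}$.

*Tracking.* Convexity gives $\psi(e_{t-1})\ge\psi(e_t-D_t)\ge\psi(e_t)-\langle D_t,\nabla\psi(e_t)\rangle$. Hence $\psi(e_K)\le\sum_t\langle D_t,\nabla\psi(e_t)\rangle$.

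In the definition of $C(X)$, replace $v_t-u_t(X)$ by $\nabla\psi(v_t-u_t(X))$. By (7), the error term in (6) becomes $c_q\sum_tB_t\|v_t-w_t\|_q^{s-1}$. Its mean is $O_q(n^{-(s-1)^2/s})$. For a sketch within three times this mean, we still have $\|C(X)\|_F=O_q(\sqrt k)$.

*Rounding.* By (7), the conclusion of Lemma 7 becomes $\mathbb E\psi(e_K)\le c_q\sum_c\|Z_c\|_a^s$. Round $r$ then moves the terminal state by $O_q(x_r^{2(s-1)/s})$ in expectation. These terms sum geometrically.

It therefore suffices to take $n$, $1/\alpha$ and $M/k^2$ polynomial in $1/\varepsilon$. ∎

**Proof of Theorem 4(b).** The traveling salesman problem with distances one and two is NP-hard to approximate within some constant factor greater than one (Papadimitriou and Yannakakis, 1993; Arora et al., 1998).

Given an instance on $k$ cities, let $h_i\in\{0,1\}^k$ indicate the cities at distance one from $i$. Let $m(\pi)$ count the consecutive pairs of $\pi$ at distance one. The tour defined by $\pi$ has length $2k-m(\pi)$ or one less, and every tour has length at least $k$. So maximizing $m(\pi)/k$ to within some additive constant is NP-hard.

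Start from zero. For $\ell_1$, use states $(y,z)\in\mathbb R^k\times\mathbb R$ and

$$
U_i(y,z)=\bigl(\mathbf e_i/k,\ z+\operatorname{clip}_{[0,1/k]}\langle h_i,y\rangle\bigr),\qquad j(y,z)=-z .
$$

For $\ell_\infty$, use states in $\mathbb R^k$ and

$$
U_i(w)=\min\Bigl\{w^{(i)},\ \min_lw^{(l)}+\tfrac1k\Bigr\}\mathbf 1+h_i/k,\qquad j(w)=-\min_lw^{(l)} .
$$

In both cases the maps are nonexpansive and differ from one another by at most $3/k$. Thus $A\le3$ and $L_j=1$. Induction along the order gives $J(\pi)=-m(\pi)/k$. ∎

### A.5 The upper bound for smooth updates

Write $\rho=1-\eta$ and translate so that $w_0=0$. Every $U_i$ preserves the unit ball and moves its points by at most $G=(1+\kappa)\eta$. For a doubly stochastic $X$, let $u_t(X)$ now denote the trajectory of the maps $\sum_iX_{it}U_i$, without rescaling. Implicit constants may depend on $\kappa$.

**Lemma 9 (Shadowing).** *Suppose $\operatorname{Lip}(V_t)\le\lambda_t$ and $\operatorname{Lip}(V_t-I)\le\mu_t$. Let $v_0=0$ and $V_t(v_{t-1})-v_t=\zeta_t+\omega_t$ for $t\le m$. Put $R_t=\sum_{s>t}\zeta_s$ and $\Lambda_t=\prod_{s>t}\lambda_s$. Then*

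$$
\|V_m\circ\cdots\circ V_1(0)-v_m\|
\le\Lambda_0\|R_0\|+\sum_{t=1}^m\Lambda_t\bigl(\mu_t\|R_{t-1}\|+\|\omega_t\|\bigr).
$$

*Proof.* The path $z_t=v_t-R_t$ starts at $-R_0$ and ends at $v_m$. It satisfies

$$
V_t(z_{t-1})-z_t=\omega_t+(V_t-I)(z_{t-1})-(V_t-I)(v_{t-1}).
$$

Propagate these errors through the remaining maps. ∎

**Lemma 10 (One trial).** *Let $\sqrt\eta\le\delta\le1$. For any $m\le k$ of the requests, there is a sampler running in time $\operatorname{poly}(k,d,1/\delta)$ with the following property. For each order $\pi$ of these requests, it returns an order $\widehat\pi$ with $\|w_{\widehat\pi}-w_\pi\|=O(\delta)$ with probability at least $\frac16(1+\tau/\delta)^{-3/\delta^2}$.*

*Proof.* Label the requests $1,\dots,m$, and let $w_t$ be the trajectory of $\pi$. Step 1 is used only in the analysis.

*Step 1: average the target over blocks.* Let $\ell=\lceil\delta/\eta\rceil\le2\delta/\eta$. Split the positions into consecutive blocks with sizes between $\min\{\ell,m\}$ and $2\ell$. Let column $t$ of $Y$ be uniform on the requests that $\pi$ places in the block of $t$. Then $Y$ is doubly stochastic. Put $V_t=\sum_iY_{it}U_i$.

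Apply Lemma 9 to the path $w_t$ with $\zeta_t=(V_t-U_{\pi_t})(w_{t_0})$, where $w_{t_0}$ is the state at the start of the block. The $\zeta_t$ sum to zero on each block, so $\|R_t\|\le4\ell G$. Since $V_t-U_{\pi_t}$ is $2\kappa\eta$-Lipschitz, $\|\omega_t\|\le4\kappa\eta\ell G$. Therefore

$$
\|u_m(Y)-w_\pi\|=O(\ell G)=O(\delta).
$$

*Step 2: guess its trajectory.* Put $n=\delta^{-2}$ and $\theta_t=n\eta\rho^{m-t}\le1$. Independently, let $\xi_t=1/\theta_t$ with probability $\theta_t$, and zero otherwise. When $\xi_t\ne0$, draw a request $i_t$. With $\Pi$ the projection onto the unit ball, set $v_0=0$ and

$$
v_t=\Pi\bigl(U_1(v_{t-1})+\xi_t(U_{i_t}-U_1)(v_{t-1})\bigr).
$$

First suppose that $i_t$ is drawn from column $t$ of $Y$. Then $r_t=u_t(Y)-v_t$ satisfies $\mathbb E\|r_t\|^2\le\rho^2\mathbb E\|r_{t-1}\|^2+4G^2/\theta_t$. Iterating gives $\mathbb E\|r_t\|^2\le4(1+\kappa)^2\delta^2\rho^{t-m}$. Consequently

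$$
Q:=\|r_m\|+\eta\sum_{t<m}\rho^{m-1-t}\|r_t\|
$$

has mean $O(\delta)$. The expected number of draws is at most $n$. With probability at least $1/3$, we have $Q=O(\delta)$ and at most $3n$ draws.

The actual sampler draws each $i_t$ uniformly from all $m$ requests. Each draw loses a factor of at most $\max\{1,m/\ell\}\le1+\tau/\delta$ in likelihood. So it obtains $Q=O(\delta)$ with probability at least $\frac13(1+\tau/\delta)^{-3n}$. Condition on such a path $v$.

*Step 3: solve a convex program.* For doubly stochastic $X$, define

$$
R_t(X)=\sum_{s>t}\Bigl(\sum_iX_{is}U_i(v_{s-1})-v_s\Bigr),\qquad
\Psi(X)=\rho^m\|R_0(X)\|+\kappa\eta\sum_{t<m}\rho^{m-1-t}\|R_t(X)\| .
$$

The function $\Psi$ is convex and $O(m)$-Lipschitz in the Frobenius norm. The sampler minimizes it to accuracy $\delta$ by projected subgradient descent. Lemma 9 gives $\|u_m(X)-v_m\|\le\Psi(X)$.

For $X=Y$, the summand indexed by $s$ differs from $r_s-r_{s-1}$ by at most $\kappa\eta\|r_{s-1}\|$. Thus

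$$
\|R_t(Y)\|\le\|r_m\|+\|r_t\|+\kappa\eta\sum_{s=t}^{m-1}\|r_s\| .
$$

Exchanging the order of summation gives $\Psi(Y)\le3\kappa^2Q$. The computed $X$ therefore satisfies $\|u_m(X)-w_\pi\|=O(\delta)$.

*Step 4: round.* Each request $i$ independently draws a slot $s_i$ from row $i$ of $X$. Let $\widehat\pi$ sort the requests by slot, breaking ties by index. Let $N_t$ be the number of requests in slot $t$, and redefine $V_t$ as their composition. Then $\operatorname{Lip}(V_t)\le\rho^{N_t}$, and telescoping gives $\operatorname{Lip}(V_t-I)\le\kappa\eta N_t$.

Apply Lemma 9 to $u_t=u_t(X)$ with

$$
\zeta_t=\sum_i\bigl(\mathbf 1[s_i=t]-X_{it}\bigr)\bigl(U_i(u_{t-1})-u_{t-1}\bigr).
$$

Every request in slot $t$ acts within $N_tG$ of $u_{t-1}$, so $\|\omega_t\|\le\kappa\eta GN_t^2$. Independence across requests and unit column sums give

$$
\mathbb E\|R_t\|^2\le G^2(m-t),\qquad \mathbb EN_t^4\le15,
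$$

$$
\mathbb E\Lambda_t^4=\prod_i\bigl(1-(1-\rho^4)\Pr[s_i>t]\bigr)\le e^{-\eta(m-t)}.
$$

Also $\Lambda_0=\rho^m$. By Hölder's inequality,

$$
\mathbb E\|w_{\widehat\pi}-u_m\|
\le G\rho^m\sqrt m+O(\eta G)\sum_{s\ge0}e^{-\eta s/4}\sqrt{s+1}=O(\sqrt\eta).
$$

The rounding error is thus $O(\delta)$ with probability at least $1/2$. ∎

**Proof of Theorem 5(a).** Take $\delta^2=\varepsilon^2+\eta$. Since $\log(1+x)\ge x/(1+x)$, we have $\delta^{-2}\le\nu$. Also, $\nu$ decreases in $\eta$, so

$$
\nu\ge4\log\bigl(1+1/(4\varepsilon^2)\bigr).
\tag{8}
$$

In particular, polynomial factors in $1/\varepsilon$ are $2^{O(\nu)}$.

If $\eta\le\varepsilon^2$, then $\delta\le\sqrt2\,\varepsilon$. Repeating Lemma 10 independently $O(k\log k)(1+\tau/\delta)^{3\nu}$ times gives an $O(\varepsilon)$-shortlist, by a union bound over orders.

If $\eta>\varepsilon^2$, enumerate the ordered suffixes of length $L=\min\{k,\lceil\nu/2\rceil\}$. There are at most $k^L\le(\tau/\varepsilon^2)^L$ of them. If $L=k$, this is exact. Otherwise, for each suffix, run the same repetitions on the remaining requests. The suffix multiplies the prefix error by at most $\rho^L\le e^{-\eta\nu/2}=\varepsilon/\delta$. The result is again an $O(\varepsilon)$-shortlist.

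Finally, divide $\varepsilon$ by a constant depending on $\kappa$. By concavity of the logarithm, this multiplies $\nu$ by at most a constant. ∎

### A.6 Lower bounds

**A hidden tube.** Write states as $w=(y,z)$ with $z\in\mathbb R$, and start from zero. Fix a segment $I$ in $y$-space and a radius $0<r\le1$. The *tube* is the set $\{y:\operatorname{dist}(y,I)\le r\}$, which will always exclude the origin. Define

$$
\chi(y)=\Bigl(1-\frac{\operatorname{dist}(y,I)^2}{r^2}\Bigr)_+^2,\qquad
\phi(y,z)=\frac{r^2}{50}\tanh(z/r)\,\chi(y).
$$

The gradient of $\operatorname{dist}(\cdot,I)^2$ is $2$-Lipschitz, and has norm at most $2r$ on the tube. Hence $\|\nabla\chi\|\le4/r$ and $\operatorname{Lip}(\nabla\chi)\le12/r^2$. It follows that

$$
\|\nabla\phi\|\le r/10,\qquad\operatorname{Lip}(\nabla\phi)\le21/50,\qquad\partial_z\phi\ge0 .
$$

Given vectors with $\|b_i\|\le1/2$, use the losses

$$
f_i(y,z)=\tfrac12\|y-b_i\|^2+\tfrac12z^2-\phi(y,z).
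$$

They are $\frac12$-strongly convex and $\frac32$-smooth. With $h=2\eta\le1/2$, the maps $U_i(w)=w-h\nabla f_i(w)$ are $(\eta,3)$-smooth. The objective is $j=(z-1)^2$.

Put $\gamma=1-h$, so that $\gamma\ge4^{-h}$, and let $T=\lceil1/h\rceil$. For any order, let $\bar y_t=\gamma\bar y_{t-1}+hb_{\pi_t}$ be the trajectory when $\phi$ is removed. Summing a geometric series gives $\|w_t-(\bar y_t,0)\|\le r/10$. We use two facts.

- **(F1)** If $\bar y$ never meets the tube, then $w_t=(\bar y_t,0)$ throughout and $J=1$.
- **(F2)** If $\operatorname{dist}(\bar y_t,I)\le r/10$ for $k-T\le t<k$, then $J\le1-r/100$.

For (F2), note that $z_t\ge0$ at all times. During the last $T$ steps, $\partial_z\phi\ge\frac r{50}\operatorname{sech}^2(0.1)(24/25)^2\ge0.9\,r/50$. Thus $z_k\ge(1-e^{-1})\,0.9\,r/50\ge r/100$, while $z_k\le r/10\le1$.

**Proof of Theorem 5(b).** Let $c_0\le1/7$ be a small absolute constant, and set

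$$
n=\lfloor c_0\nu\rfloor,\qquad\ell=\lceil1/(hn)\rceil,\qquad m=\lfloor k/(2n\ell)\rfloor .
$$

By (8), $n$ is as large as we wish once $\varepsilon_0$ is small. Since $\tau\ge1/\varepsilon$, we have $n\ell\le n+1/h\le\eta^{-1}(1+\log(1+\tau^2))$. Hence $m\ge4\sqrt\tau$ for small $\varepsilon_0$.

*Requests and tubes.* For each $(s,a)\in[n]\times[m]$, create $\ell$ requests with $b_i=\frac12\mathbf e_{s,a}$, where the $\mathbf e_{s,a}$ are orthonormal. The remaining requests, at least $k/2$ of them, are *neutral*, with $b_i=0$.

Greedy selection gives a code in $[m]^n$ with minimum distance at least $n/2$ and size

$$
N\ge\frac{m^n}{2^nm^{n/2}}\ge\tau^{n/4}.
$$

For each codeword $x$, set

$$
y_x=\sum_{s=1}^n\beta_s\mathbf e_{s,x_s},\qquad
\beta_s=\tfrac12(1-\gamma^\ell)\gamma^{(s-1)\ell},\qquad
I_x=[y_x/4,\ y_x].
$$

Let $r=\beta_n\sqrt n/12$, which is less than one. Distinct segments are at distance at least $\beta_n\sqrt n/4=3r$ from each other and from the origin. Their tubes are therefore at least $r$ apart. The hidden instance uses $I=I_x$ for a uniformly random codeword.

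*The radius.* We have $1-\gamma^\ell\ge1/(2n)$ and $\gamma^{n\ell}\ge4^{-1-hn}$. Thus $r\ge4^{-hn}/(192\sqrt n)$, and

$$
\frac{r^{-2}}{192^2}\le ne^{6\eta n}\le\frac{e^{7\eta n}-1}{\eta}
\le\frac{(1+\eta/\varepsilon^2)^{7c_0}-1}{\eta}\le\frac{7c_0}{\varepsilon^2}.
$$

Choose $c_0$ so that $r>100\varepsilon$.

*A good order.* Serve the requests in four phases:

1. the non-neutral requests not selected by $x$;
2. all but $T$ of the neutral requests;
3. the groups $(n,x_n),\dots,(1,x_1)$, in that order;
4. the last $T$ neutral requests.

Phase 2 has at least $k/4$ steps, and leaves $\|\bar y\|\le e^{-\tau/2}\le10\varepsilon<r/10$. Phase 3 contributes $y_x$. Before each step of phase 4, this contribution has shrunk by a factor in $[\gamma^{T-1},1]\subseteq[1/4,1]$. By (F2), the optimum is less than $1-\varepsilon$.

*Counting.* Fix the algorithm's random choices, and answer its $Q$ queries as if $\phi=0$. The queries meet at most $Q$ tubes. For the order it outputs, the path $\bar y$ has length at most $kh=2\tau$. That path meets at most $1+2\tau/r\le1+\tau^2$ tubes.

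For every other codeword, the algorithm receives the same answers and outputs the same order. By (F1), that order has $J=1$ and hence regret greater than $\varepsilon$. Success probability $1/2$ therefore requires $Q+1+\tau^2\ge N/2$. For small $\varepsilon_0$, this gives $Q\ge\tau^{n/8}\ge\tau^{c_0\nu/16}$. ∎

**Proof of Proposition 6.** Take $y\in\mathbb R$, $h=12/k$, $I=[1/4,1/2]$ and $r=1/8$. Draw the $b_i$ independently and uniformly from $\{\pm1/2\}$.

With probability at least $1-e^{-k/18}$, at least $k/3$ of the $b_i$ are positive. Serve those requests last. After $\lceil k/6\rceil$ of them, $\bar y\ge\frac12-e^{-2}>\frac14$, and $\bar y$ then stays in $I$. Since $\lceil k/6\rceil+T\le k/3$, (F2) gives an optimum of at most $1-1/800$.

For a fixed order, $\bar y_t$ is a sum of independent signs whose squared coefficients total at most $h/4$. By Hoeffding's inequality, the trajectory meets the tube with probability at most $ke^{-k/384}$.

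Fix the algorithm's random choices and answer all $Q$ queries with the value $1$. This determines $Q+1$ orders, including the output, independently of the $b_i$. By (F1), all of them really have value $1$, except with probability $(Q+1)ke^{-k/384}$. The success probability is thus at most $(Q+1)ke^{-k/384}+e^{-k/18}$, which forces $Q=2^{\Omega(k)}$. ∎

## B Limitations and Scope

The guarantees are additive at the scale $L_jA$. They bound regret relative to the improvement over a random order only when that improvement is comparable to $L_jA$. Global Lipschitz bounds for deep networks can be very loose, and the constants in our exponents are large. The results classify worst-case complexity; we have not tested the algorithms in experiments.

For general stable policies, the exponent for the number of evaluations is $\Theta(\varepsilon^{-2})$, while the exponent we prove for running time is $O(\varepsilon^{-4})$. We close this gap only for smooth, history-free updates with bounded $\kappa$. The lower bound in Theorem 5 uses nonlinear updates and does not apply to shared affine ones. Finally, a shortlist approximates what reordering can achieve under a fixed policy. It does not certify that the data have been forgotten.
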